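# A Tight Sublogarithmic Gap between Separable and Statically Partitioned Row/Column Buses of Equal Width

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the time lost when the reconfigurable buses of an $n\times n$ mesh with separable buses (MSB) are replaced by statically partitioned wires. Words, local links and separable buses are $\lceil\log n\rceil$ bits wide, and each processor simulates the processor at its own position. We show that $\lceil\log n\rceil$ static wires per row/column suffice to simulate any step of the MSB in $O(\log n/\log\log n)$ steps. This improves Matsumae's bounds of $O(\log^2 n)$ and $O(\log n)$. We also prove a matching lower bound, which holds for every static partition of the wires and for randomized simulations. More generally, with $L\ge 3\log n/\log\log n$ wires per row/column, and with processors that read one wire and write one wire per step, the optimal slowdown is $\Theta(\sqrt{\log n}+\log^2 n/(L\log\log n))$.

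## I. INTRODUCTION

A bus that can be cut under program control carries many broadcasts at once, over intervals chosen at run time. A bus that is cut at fabrication time needs no switches, but its segments will seldom be the ones that a program asks for. This paper asks how much time the second kind of bus needs to do the work of the first.

The reconfigurable model that we consider is the *mesh with separable buses* (MSB) [4, 10], which has one dynamically sectioned bus along each row and column. The static model is the *mesh with multiple partitioned buses* (MMPB) [5], which has $L$ buses along each row and column, each cut into segments of a fixed length. Both meshes have size $n\times n$.

Matsumae [5] proved that the optimal slowdown is $\Theta(n^{1/(2L+1)})$ when $L$ is constant and every bus is one word wide. He later observed that the $\lceil\log n\rceil$ wires of a word-wide bus can be partitioned independently. In this way he obtained slowdown $O(\log^2 n)$ without adding any wire [7]. As reported in [7], his pipelined algorithm [6] achieves $O(\log n)$. This is the best previous bound of which we are aware.

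We show that the optimal slowdown in the setting of [7] is

$$\Theta\!\left(\frac{\log n}{\log\log n}\right).$$

As in [7], local links are one word wide, and each processor simulates the processor at its own position. Our algorithm is deterministic, needs only $\varepsilon\log n$ wires for any fixed $\varepsilon>0$, and lets a processor access only one wire per step. The lower bound allows $O(\log n)$ arbitrarily partitioned wires, simultaneous access to all of them, and randomization.

For processors that read one wire and write one wire per step, we also determine the trade-off between wires and time. Slowdown $T$ requires and is attainable with

$$\Theta\!\left(\Bigl(1+\frac{\log n}{T}\Bigr)\frac{\log n}{\log T}\right)$$

wires per row/column of the MMPB, for $C\sqrt{\log n}\le T\le\sqrt n$ and a suitable constant $C$. No number of wires gives slowdown $o(\sqrt{\log n})$ with such processors. In particular, the $O(\log n)$ slowdown of [6] needs only $O(\log n/\log\log n)$ wires.

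The algorithm of [7] moves data up and down a hierarchy of buses. In our algorithm, each simulated bus segment first finds the one level that fits it, and then sends its data over several parallel wires of that level alone. All levels work concurrently. The lower bound shows that a wire is useful only for simulated segments whose length is roughly within a factor $T$ of its own segment length, so every scale needs its own wires.

We take the splitting of a bus into wires from [7] and the use of pipelining from [6]. Geometrically growing segment lengths occur in [5] and in segmented channel routing [2]. Our lower bound adapts the moving-cut method of distributed computing [1, 3, 9] to buses.

Section II defines the models and reduces the simulation to a bitwise OR problem. Section III gives the algorithm, Section IV proves the lower bounds and the trade-off, and Section V concludes.

## II. PRELIMINARIES

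### A. Models

Logarithms are to base 2, $n$ is sufficiently large, and $w=\lceil\log n\rceil$.

An $n\times n$ mesh has a processing element (PE) at every grid point $(i,j)$, $0\le i,j<n$. The PEs are synchronous, operate on $w$-bit words, and know their coordinates and the parameters of the mesh. Adjacent PEs are joined by word-wide local links. A step consists of a local communication sub-step, a broadcast sub-step, and a compute sub-step. Our algorithm uses $O(1)$ ordinary arithmetic and bitwise operations in each compute sub-step.

In the *word-model MSB*, each row and column has a bus of $w$ wires. Every PE has a switch on this bus and a port on each side of the switch. In the broadcast sub-step, the PEs set their switches, and the open switches cut the bus into segments. A reader of a segment receives $\phi$ if nothing is written on it, $v$ if all the written values equal $v$, and $\perp$ otherwise.

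In the *bit-model MMPB*$^{<L>}$, each row and column has $L$ buses of one wire each. The $k$-th bus is permanently cut into segments of $\ell_k$ consecutive PEs, starting from the first PE. The last segment may be shorter, and $\ell_k\ge n$ means that the bus is uncut. The lengths are the same in all rows and columns and do not depend on the simulated program. In each step, a segment shows one of the four symbols $0,1,\phi,\perp$, by the rule above.

We call the MMPB *single-port* if a PE writes to at most one bus and reads at most one bus per step. The model of [7] states only the restriction on writing, so a single-port algorithm is valid there.

To *simulate* a step of the MSB, each PE starts with the state of the MSB processor at the same position and must obtain the next state of that processor. The *slowdown* is the worst-case number of steps used.

Our algorithm uses bus segments only to compute ORs. A PE *signals* by writing 1 and otherwise writes nothing. A reader learns in one step whether any PE on the segment has signaled.

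### B. The Segmented OR Problem

Let $P_0,\dots,P_{n-1}$ be the PEs of a row. In the *segmented OR problem*, the row is divided into *intervals* of consecutive PEs. Each $P_j$ holds a word $x_j$ and knows whether it is the leftmost PE of its interval. Each PE must obtain the bitwise OR of the words in its interval, which we call the *answer* of the interval.

The following reduction uses the standard device of sending a value together with its complement.

**Lemma 1** *A step of the word-model MSB can be simulated by $O(1)$ local steps and $O(1)$ segmented OR computations in each row and each column.*

Proof: Only the broadcast sub-step needs attention. We treat the rows first and then the columns in the same way.

The right port of $P_j$ is always connected to the left port of $P_{j+1}$. We let $P_j$ act for its right port and, if $j<n-1$, for the left port of $P_{j+1}$. It takes one local exchange to hand over the data and one to return the result. If the switch of $P_0$ is closed, $P_0$ also acts for its left port. Otherwise that port is a segment by itself and is handled locally.

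Start an interval at $P_0$ and at every PE whose switch is open. The intervals then correspond to the bus segments. For each segment, compute the OR $X$ of the written words and the OR $Y$ of their bitwise complements. Nothing was written if and only if $X=Y=0$. Two different words were written if and only if $X\wedge Y\ne0$. In the remaining case, $X$ is the written word. ∎

If two writers of the same value are also regarded as a conflict, we detect this by repeating the procedure with port numbers as the data.

## III. SIMULATION ALGORITHM

Fix a power of two $t$ with $\sqrt w\le t\le n$. We solve the segmented OR problem in $O(t)$ steps and choose $t$ at the end of the section.

### A. Partitioning of the Buses

Let $r=\lceil w/t\rceil$ and $m=\lfloor n/r\rfloor$. Note that $r\le t$. For $0\le c<m$, *cell* $c$ consists of $P_{cr},\dots,P_{cr+r-1}$. We call $P_{cr}$ the *head* of the cell, and say that $P_{cr+s}$ is in *lane* $s$. The fewer than $r$ PEs outside the cells use only local links.

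Define

$$q_0=1,\qquad q_1=\begin{cases}2&\text{if }t<w,\\ t&\text{if }t\ge w,\end{cases}\qquad q_{k+1}=q_k\min(q_k,t)\quad(k\ge1),$$

and let $K$ be the least $k\ge1$ with $q_k\ge m$. Then

$$rq_1\le2t,\qquad \frac{q_{k+1}}{q_k}\le t\quad(k\ge0),\qquad \frac{q_{k+1}}{q_k}\le q_k\quad(k\ge1).\tag{1}$$

Each $q_k$ is a power of two. From $k=1$ on, its exponent doubles until it is at least $\log t$, and afterwards grows by $\log t$ per level. Thus a PE can compute $q_k$ from $k$ in $O(1)$ operations.

A *level-$k$ block* is the set of all cells $c$ with a given value of $\lfloor c/q_k\rfloor$. We write $B_k(c)$ for the level-$k$ block containing $c$. The blocks are nested, a level-0 block is one cell, and the level-$K$ block contains all cells. For $k\ge1$, the position of $B_{k-1}(c)$ within $B_k(c)$ is

$$\delta_k(c)=\lfloor(c\bmod q_k)/q_{k-1}\rfloor\in\{0,\dots,t-1\}.$$

For each level $1\le k\le K$ and each lane $0\le s<r$, we provide two buses:

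- $\mathrm{Main}(k,s)$ has segment length $rq_k$, so its segments span the level-$k$ blocks.
- $\mathrm{Bridge}(k,s)$ has segment length $r(q_k-1)$. It carries bits between neighboring level-$k$ blocks.

Only PEs in lane $s$ use these two buses.

**Lemma 2** *We have $K\log t=O(w)$. The number of buses per row is at most $12w^2/(t\log w)$ if $t<w$, and at most $2w/\log t+2$ if $t\ge w$.*

Proof: There are $2rK$ buses. If $t\ge w$, then $r=1$ and $q_k=t^k$, so $K\le w/\log t+1$.

If $t<w$, then $r\le2w/t$. The sequence $q_k$ is at least $t$ from level $\lceil\log\log t\rceil+1$ on, and then grows by a factor $t$ per level. Since $\sqrt w\le t<w$,

$$K\le\frac{w}{\log t}+\log\log t+2\le\frac{3w}{\log w}.$$

Both claims follow in each case. ∎

### B. Assigning a Level to Each Interval

The cells whose heads belong to a given interval are consecutive. If there are any, we call them the *run* of that interval. A cell is *first* if it is the leftmost cell of its run, and *last* if it is the rightmost.

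Let $\alpha(c)$ be the least $k$ such that $B_k(c)$ contains the first cell of the run of $c$. Define $\beta(c)$ likewise for the last cell. Then $\max(\alpha(c),\beta(c))$ is the least level of a block containing the whole run, so it is the same for all cells of the run. We define the *rank* of the run to be

$$\max(\alpha(c),\beta(c))-1.$$

A run is *long* if its rank is at least 1. A run that is not long has at most $q_1$ cells.

There may be many more than $t$ levels, so a cell cannot find its rank by visiting them one after another. We divide the levels among its lanes instead.

**Lemma 3** *In $O(t)$ single-port steps, the PEs of every cell $c$ can learn $\alpha(c)$, $\beta(c)$, and whether $c$ is first or last.*

Proof: Whether a cell is first or last depends only on the interval boundaries between its head and the neighboring heads. All its PEs can learn this in $O(r)$ local steps. We show how to compute $\alpha$; the computation of $\beta$ is symmetric.

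If $c$ is first, then $\alpha(c)=0$. Let $\mu_k(c)$ be the minimum of $\delta_k(f)$ over all first cells $f\in B_k(c)$, or $\infty$ if there is none. We claim that, if $c$ is not first,

$$\alpha(c)=\min\{k\ge1:\mu_k(c)<\delta_k(c)\}.\tag{2}$$

The first cell of the run of $c$ is the nearest first cell to the left of $c$. If $\mu_k(c)<\delta_k(c)$, then $B_k(c)$ contains a first cell to the left of $c$, and hence contains the nearest one. Thus $\alpha(c)\le k$. Conversely, for $k=\alpha(c)$, the first cell $f$ of the run lies in $B_k(c)$ and to the left of $B_{k-1}(c)$. Hence $\mu_k(c)\le\delta_k(f)<\delta_k(c)$. This proves (2).

We assign level $k$ to lane $s=k\bmod r$. The PEs of this lane compute $\mu_k$ on $\mathrm{Main}(k,s)$, in all level-$k$ blocks at once, by the usual binary countdown of bus arbitration. The candidates are the lane-$s$ PEs of first cells. One step tests whether a candidate exists. Then the $\log t$ bits of $\delta_k$ are examined, most significant first, and the candidates whose current bit is 0 signal. If there is a signal, that bit of the minimum is 0, and the candidates whose bit is 1 withdraw. Otherwise that bit is 1. Every lane-$s$ PE of the block thus learns $\mu_k$ in $1+\log t$ steps.

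Different lanes use different PEs and different buses, so they work concurrently. Each lane processes at most $\lceil K/r\rceil$ levels. By Lemma 2, this takes

$$\lceil K/r\rceil(1+\log t)=O(w/r+\log t)=O(t)$$

steps. Each PE keeps only the least of its levels that satisfies the inequality in (2). The cell finds and distributes the minimum of these values in $O(r)$ local steps. ∎

### C. Data Transfer within One Level

A long run of rank $k$ lies in one level-$(k+1)$ block, and the level-$k$ blocks cut it into at least two *pieces*. We call the leftmost piece *initial*. Two consecutive pieces meet at a pair of cells $(iq_k-1,\ iq_k)$, which we call a *joint*.

A joint is *bridged* if its two cells lie on the same segment of the level-$k$ bridge buses. This fails exactly when $q_k-1$ divides $iq_k$, that is, when $q_k-1$ divides $i$.

After Lemma 3, every cell $c$ of a long run knows its role. It is in the initial piece if and only if $\alpha(c)\le k$. It is the left cell of a joint if and only if $q_k\mid c+1$ and $c$ is not last. It is the right cell of a joint if and only if $q_k\mid c$ and $c$ is not first. The divisibility test above tells whether the joint is bridged.

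**Lemma 4** *For each $k\ge1$, the runs of rank $k$ have the following properties.*

1. *A level-$k$ block contains at most one of their initial pieces and at most one of their non-initial pieces.*
2. *A segment of $\mathrm{Bridge}(k,s)$ contains at most one of their bridged joints.*
3. *Each of them has at most one unbridged joint.*

Proof: An initial piece contains the rightmost cell of its block, and a non-initial piece contains the leftmost cell. Runs are disjoint, which gives the first property.

A bridge segment spans at most $q_k-1$ consecutive cells, so at most one of its cell indices is a multiple of $q_k$. This gives the second property.

By (1), a run of rank $k$ has at most $q_k$ pieces. Its joints therefore correspond to at most $q_k-1$ consecutive values of $i$, and at most one of these is divisible by $q_k-1$. ∎

Cutting a long run at its unbridged joint, if it has one, leaves one or two *chains*.

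**Lemma 5** *Given the information of Lemma 3, the heads of all long runs can obtain, in $O(t)$ single-port steps, the OR of the words held by the heads of their own chain.*

Proof: Each head pads its word with zeros to $rt$ bits and cuts it into $r$ slices of $t$ bits. In $O(r)$ local steps it gives slice $s$ to the lane-$s$ PE of its cell. That PE stores the slice as $y[0],\dots,y[t-1]$. The slice is kept apart from the PE's own word, since the PE may belong to a different interval from the head.

Consider lane $s$ of a run of rank $k$. The number $e=\delta_{k+1}(c)$ is constant on each piece and increases by one from a piece to the next. A *rightward pass* has rounds $u=0,\dots,2t-2$. In round $u$, a piece is *active* if $0\le u-e<t$, and it then works on bit $b=u-e$. A round has three steps:

1. Each active initial piece computes the OR of its bits $y[b]$ on $\mathrm{Main}(k,s)$. All its lane-$s$ PEs store the result in $y[b]$.
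2. Each active non-initial piece does the same.
3. At each bridged joint whose left piece is active, the left PE signals on $\mathrm{Bridge}(k,s)$ if its $y[b]$ is 1. The right PE ORs this bit into its own $y[b]$. Here $b$ is the index of the left piece, which is one more than the right PE's value of $u-e$.

Different ranks and different lanes use different buses. By Lemma 4, a bus segment is used in any step by at most one piece or one joint. Hence all runs can proceed together without interference. Each PE accesses at most one bus per step.

A piece works on bit $b$ exactly one round after the piece on its left has done so. By induction along the chain, after the pass each piece holds the OR of its own slices and those of all earlier pieces of the chain. In particular, the rightmost piece holds the OR over the chain.

We then perform the mirror-image leftward pass, with $t-1-e$ in place of $e$. It gives this OR to every piece of the chain. The two passes take fewer than $12t$ steps, and the heads collect the slices in $O(r)$ further local steps. ∎

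### D. The Complete Simulation

Let SWEEP be the procedure of Lemma 5, in which each participating head replaces its word by the result. Let SPREAD consist of $4t$ local steps, in each of which every PE ORs into its word the words of its neighbors in the same interval. The algorithm has three phases.

**Phase 1:** *{local combining}* Execute SPREAD.

**Phase 2:** *{level selection}* Execute the procedure of Lemma 3.

**Phase 3:** *{global combining}* Execute SWEEP, SPREAD, SWEEP, SPREAD, in this order.

**Lemma 6** *With the buses counted in Lemma 2, the single-port bit-model MMPB simulates any step of the word-model MSB in $O(t)$ steps, using $O(1)$ additional words per PE.*

Proof: By Lemma 1, it suffices to show that the three phases solve the segmented OR problem. The time bound follows from Lemmas 3 and 5, and every procedure keeps $O(1)$ words per PE.

A word changes only by being ORed with words of its own interval. Thus it never acquires a 1 that is absent from the answer, and a PE that holds the answer keeps it.

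Heads are $r$ apart, and fewer than $2r$ PEs follow the last head. An interval with at most $q_1$ heads therefore has at most $(q_1+2)r\le4t$ PEs, by (1). Phase 1 finishes such an interval.

Every other interval has a long run, and each of its PEs is within distance $2r\le2t$ of one of its heads. After Phase 1, the OR over its heads is therefore the answer.

If the run is a single chain, the first SWEEP gives the answer to all its heads. Otherwise, after the first SWEEP, the two heads at the unbridged joint hold the ORs of the two chains. These heads are $r$ apart, so the following SPREAD gives the answer to both. The second SWEEP then gives it to all heads of both chains. In either case, the final SPREAD delivers it to the whole interval. ∎

We can now state the main result.

**Theorem 1** *For every fixed $\varepsilon>0$, any step of the $n\times n$ word-model MSB can be simulated deterministically in $O(\log n/\log\log n)$ steps by an $n\times n$ single-port bit-model MMPB with at most $\varepsilon\log n$ buses per row/column. In particular, a static partition of the MSB's own $\lceil\log n\rceil$ wires achieves this slowdown.*

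Proof: Let $t$ be the least power of two that is at least $24w/(\varepsilon\log w)$. For large $n$, we have $\sqrt w\le t<w$. Lemma 2 bounds the number of buses by $\varepsilon w/2\le\varepsilon\log n$, and Lemma 6 bounds the time by $O(t)$. ∎

Matsumae and Tokura [8] proved that the $n\times n$ MSB simulates a step of the $n\times n$ reconfigurable mesh in $O(\log^2n)$ steps. Combining this with Theorem 1 improves the $O(\log^4n)$ bound noted in [7], as well as the $O(\log^3n)$ bound that follows from [6].

**Corollary 1** *Any step of the $n\times n$ reconfigurable mesh can be simulated in $O(\log^3n/\log\log n)$ steps by an $n\times n$ bit-model MMPB with $\lceil\log n\rceil$ buses per row/column.* ∎

## IV. LOWER BOUNDS

### A. Meshes with Arbitrary Static Buses

We prove the main lower bound for a stronger machine than the MMPB. A *static mesh of width $L$* is an $n\times n$ mesh with any fixed family of single-wire *row segments*. A row segment $\sigma$ spans $|\sigma|$ consecutive PEs of one row, and we require only

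$$\sum_\sigma|\sigma|\le Ln^2.$$

Different rows may be wired differently. Communication within a column, the width of local links, and local computation are unrestricted. A PE may access all its buses at once. The bit-model MMPB$^{<L>}$ is a special case.

Throughout this section, a $T$-step simulation may be randomized. It must succeed with probability at least $1/2$ on every input.

**Lemma 7** *Suppose that a static mesh simulates every step of the word-model MSB in $T$ steps. Then, for every integer $d$ with $1\le d\le n/(16T)$,*

$$\sum_{\sigma:\,|\sigma|>d}\min(4Td,\ 2|\sigma|)\ \ge\ \frac{n^2w}{8T}.\tag{3}$$

Proof: Put $h=4Td$ and $g=\lfloor n/h\rfloor-1$. Since $h\le n/4$, we have $g\ge n/(2h)$.

For an offset $a\in\{0,\dots,h-1\}$, consider the following step of the MSB. In every row, the PEs in columns $a+jh$, $0\le j<g$, are *senders*. Each sender opens its row switch and writes a word through its right port. All other row switches are closed. The PE of the same row in column $p_j=a+jh+h/2$ is the corresponding *receiver*, and it stores that word. We let the senders' words vary and fix all other initial data. This gives $2^{ngw}$ inputs, and no two require the same outputs at the receivers.

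For $0\le u\le T$, define the set of columns

$$Z_u=\bigcup_{j=0}^{g-1}\bigl[\,p_j-(T-u)d,\ \ p_j+(T-u)d\,\bigr].$$

The set $Z_0$ contains no sender, and $Z_T$ consists of the receivers' columns. For $1\le u\le T$, call the pair $(\sigma,u)$ *critical* if $|\sigma|>d$ and $\sigma$ meets one of the end columns $p_j\pm(T-u)d$. Let $N_a$ be the number of critical pairs.

Fix the random bits. We claim that the states of all PEs in $Z_u$ after step $u$ are determined by the symbols of the critical pairs, where the symbol of $(\sigma,u)$ is the one shown by $\sigma$ in step $u$.

For $u=0$, these states do not depend on the input. For $u\ge1$, the new states in a column are determined by the previous states in that column and its neighboring columns, together with the symbols on the row segments that meet it. Every column within distance one of $Z_u$ lies in $Z_{u-1}$. Now let $\sigma$ meet $Z_u$, with $(\sigma,u)$ not critical. Either $|\sigma|\le d$, or $\sigma$ lies inside one of the intervals forming $Z_u$. In both cases, every column within distance one of $\sigma$ lies in $Z_{u-1}$. The symbol on $\sigma$ is therefore determined by the previous states in $Z_{u-1}$, even though a local communication sub-step precedes the broadcast. The claim follows by induction.

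For each choice of the random bits, the receivers thus have at most $4^{N_a}$ possible joint outputs, and the simulation succeeds on at most that many inputs. For some choice it succeeds on at least half of the inputs. Hence

$$2N_a\ge ngw-1\ge\frac{n^2w}{4h}\qquad\text{for every }a.\tag{4}$$

Now choose $a$ uniformly at random. For fixed $u$, the end columns lie in two residue classes modulo $h$, each uniformly distributed. A segment $\sigma$ meets one of them with probability at most $\min(1,2|\sigma|/h)$. Therefore

$$\mathbb E[N_a]\le T\sum_{\sigma:\,|\sigma|>d}\min(1,\ 2|\sigma|/h).$$

Combining this with (4) and multiplying by $h/T$ gives (3). ∎

We next add up (3) over all scales.

**Lemma 8** *If a static mesh of width $L$ simulates every step of the word-model MSB in $T\le\sqrt n$ steps, then*

$$L\ge\frac{w^2}{48\,T(\log T+4)}.\tag{5}$$

Proof: Let $D$ be the set of powers of two $d$ with $1\le d\le n/(16T)$. For large $n$,

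$$|D|\ge\log\frac{n}{16T}\ge\frac w3.$$

Sum (3) over $d\in D$, and consider the contribution of one segment of length $\lambda$. The terms with $d\le\lambda/(2T)$ form a geometric series with sum at most $4\lambda$. There are at most $\log T+2$ terms with $\lambda/(2T)<d<\lambda$, and each equals $2\lambda$. The segment contributes nothing when $d\ge\lambda$. Its total contribution is thus at most $2\lambda(\log T+4)$, and so

$$2Ln^2(\log T+4)\ \ge\ \frac w3\cdot\frac{n^2w}{8T}.$$

This is (5). ∎

**Theorem 2** *On any static mesh of width $O(\log n)$, a deterministic or randomized simulation of a step of the $n\times n$ word-model MSB, with each PE simulating the PE at its own position, needs $\Omega(\log n/\log\log n)$ steps. Hence the slowdown of Theorem 1 is optimal.*

Proof: There is nothing to prove if $T>w$. Otherwise, (5) gives

$$T\ge\frac{w^2}{48L(\log w+4)}=\Omega\!\left(\frac{w}{\log w}\right).$$

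∎

### B. The Trade-off between Wires and Time

Two further bounds are needed, one for few wires and one for many.

**Lemma 9** *If the bit-model MMPB$^{<L>}$ simulates every step of the word-model MSB in $T\le\sqrt n$ steps, then $L\ge w/(6\log T+21)$.*

Proof: We may assume that $L\le w$ and that $\ell_k\le n$ for all $k$. Over all rows, the $k$-th bus has $n\lceil n/\ell_k\rceil\le2n^2/\ell_k$ segments. For $d$ in the set $D$ of the proof of Lemma 8, inequality (3) therefore implies

$$\sum_{k:\,\ell_k>d}\frac1{\ell_k}\ \ge\ \frac{w}{64T^2d}.$$

The sum has at most $w$ terms, so some $k$ satisfies $d<\ell_k\le64T^2d$. A fixed $k$ satisfies this for at most $2\log T+7$ powers of two $d$. Hence $L(2\log T+7)\ge|D|\ge w/3$. ∎

**Lemma 10** *If a single-port bit-model MMPB simulates every step of the word-model MSB in $T$ steps, then $T\ge\sqrt w-1$, whatever the number of buses.*

Proof: We may assume that $T\le n-2$. Let the leftmost PE of every row broadcast an arbitrary word to its row. Let $Z_u$ consist of the last $T-u+1$ columns, so that $Z_0$ contains no sender.

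Fix the random bits. The states in $Z_u$ after step $u$ are determined by the previous states in $Z_{u-1}$ and by the one bus symbol, if any, that each PE of $Z_u$ reads. The outputs in the last column are thus determined by $nT(T+1)/2$ symbols. As in Lemma 7,

$$4^{\,nT(T+1)/2}\ge2^{\,nw-1}.$$

Hence $T(T+1)\ge w-1$, and so $(T+1)^2\ge w$. ∎

**Theorem 3** *Consider the simulation of a step of the $n\times n$ word-model MSB by the $n\times n$ single-port bit-model MMPB$^{<L>}$, with the best choice of segment lengths.*

1. *For $L\ge3\log n/\log\log n$, the optimal slowdown is*
$$\Theta\!\left(\sqrt{\log n}+\frac{\log^2n}{L\log\log n}\right).$$
2. *There is a constant $C$ such that, for $C\sqrt{\log n}\le T\le\sqrt n$, the least $L$ that permits slowdown at most $T$ is*
$$\Theta\!\left(\Bigl(1+\frac{\log n}{T}\Bigr)\frac{\log n}{\log T}\right).$$

Proof: For the first part, let $t$ be the least power of two that is at least

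$$\max\!\left(\sqrt w,\ \frac{12w^2}{L\log w}\right).$$

Then $t=O(w)$, so $t\le n$. If $t<w$, Lemma 2 bounds the number of buses by $12w^2/(t\log w)\le L$. If $t\ge w$, it bounds the number by $2w/\log w+2\le L$. Lemma 6 gives the upper bound.

For the lower bound, Lemma 10 supplies the first term. The second term is $O(w)$, so it needs proof only for slowdowns $T\le w$. For these it follows from (5).

For the second part, let $\gamma\ge1$ be a constant such that the simulation of Lemma 6 takes at most $\gamma t$ steps, and put $C=4\gamma$. Let $t$ be the largest power of two not exceeding $T/\gamma$. Then $\sqrt w\le t\le n$ and $t=\Theta(T)$. If $t\ge w$, Lemma 2 gives $O(w/\log T)$ buses. If $t<w$, then $\log T=\Theta(\log w)$, and Lemma 2 gives $O(w^2/(T\log T))$ buses. Conversely, Lemmas 8 and 9 give $L=\Omega(w^2/(T\log T))$ and $L=\Omega(w/\log T)$. ∎

## V. CONCLUDING REMARKS

With the number of wires unchanged, and with each PE simulating the PE at its own position, removing the switches of the word-model MSB costs a factor of $\Theta(\log n/\log\log n)$ per step. The upper and lower bounds reflect the same count. In time $T\le\log n$, there are about $\log n/\log T$ scales that must be served separately, and each needs about $(\log n)/T$ wires to carry a word. For single-port PEs, additional wires reduce the slowdown until it reaches $\Theta(\sqrt{\log n})$, which happens at $\Theta(\log^{3/2}n/\log\log n)$ wires.

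Our lower bounds concern step-by-step simulation, and particular MSB programs may have faster static implementations. We also do not know whether Corollary 1 is tight. A direct simulation of the reconfigurable mesh, without passing through the MSB, might improve it.
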